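# A Short Proof of the Asymptotic Properties of the Two-Stage Pseudo Maximum Likelihood Estimator for Semi-Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arachchige, Chen and Zhou (2025) fit a copula model with semiparametric transformation marginals to semi-competing risks data in two stages. Their main results are the strong consistency and weak convergence of the estimator. We give a short direct proof of both results, including the first stage, that uses no earlier theorem on semiparametric likelihood estimators. Gronwall's inequality bounds the estimated jumps in finite samples, and one Taylor expansion turns the score equations into a linear equation, which an algebraic identity solves. We also show that the conclusion for an arbitrary global maximizer needs identifiability, which the original statement leaves implicit, and that a consistent and asymptotically Gaussian root exists without it.

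**Key words:** Copulas; Gronwall's inequality; Pseudo maximum likelihood; Semi-competing risks; Transformation models.

## 1 Introduction

A patient who dies can no longer relapse, whereas a patient who relapses can still be followed until death. Data with this asymmetry are called semi-competing risks data (Fine et al., 2001). The terminal time $D$ censors the non-terminal time $T$, and the two are usually dependent, so inference on $T$ needs a joint model.

Chen (2012) joined two semiparametric transformation models by a parametric copula and maximized the likelihood over all parameters at once. In the spirit of Shih and Louis (1995), Arachchige, Chen and Zhou (2025), hereafter ACZ, fit the marginal of $D$ first and then hold it fixed. Their Theorems 1 and 2 give the consistency and limiting distribution of this pseudo maximum likelihood estimator (PMLE). Chen et al. (2025) and Fang and Li (2026) extend the procedure to several non-terminal events.

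The proof in ACZ delegates its main steps. It refers to Zeng and Lin (2006) for the first stage, to the arguments of Chen (2012) for consistency, and to Theorem 3.3.1 of van der Vaart and Wellner (1996) for the expansion. Behind these references is the scheme of Murphy (1994, 1995), which was developed by Parner (1998), made general by Zeng and Lin (2010), and recently used by Bellach and Kosorok (2026). That scheme bounds the baseline estimator by partitioning the time axis, and shows by a limiting argument that the denominator of its jumps stays away from zero. It then verifies Donsker properties of the likelihood and score classes, and inverts the information operator on a space of functions of bounded variation by Fredholm theory.

Our proof is simpler in three respects. First, a two-line application of Gronwall's inequality bounds the denominator in finite samples, and the arithmetic–geometric mean inequality replaces the partition. Second, we expand the score before using any empirical process theory, so the only Donsker class needed is the textbook class of functions of bounded variation. Third, both stages reduce to a single linear equation with operator $I-JM$, where $I-MJ$ has the two information operators on its diagonal. The identity
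$$(I-JM)^{-1}=I+J(I-MJ)^{-1}M$$
then gives the rate, the Gaussian limit and the first-stage correction together. No general Z-estimation theorem is used.

Several ingredients are borrowed. The comparison with a step-function version of the true baseline, followed by Helly's theorem and Jensen's inequality, is due to Murphy (1994). The fixed-point form of the score equation is standard; see Murphy et al. (1997). The closest work to our linearization is Hirose (2016), who differentiates such an equation assuming that it is a contraction, which we do not need. Dabrowska (2006) analyzes Volterra equations for related estimators. The operator identity is classical (Henderson and Searle, 1981), as is stacking the equations of two stages (Newey and McFadden, 1994).

Section 2 gives the model, the conditions and the two theorems, and Section 3 discusses their scope. Complete proofs are in the Supplement that follows the references.

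## 2 Method

### 2.1 Copula-based model specification

Let $Z$ be a covariate vector, and let $A$ be a censoring time independent of $(T,D)$ given $Z$. We observe $n$ independent copies of $O=(X_T,X_D,\delta_T,\delta_D,Z)$, where
$$X_D=D\wedge A,\qquad X_T=T\wedge X_D,\qquad \delta_D=1(D\le A),\qquad \delta_T=1(T\le X_D).$$
We keep the labels that ACZ give their hypotheses, and state only the parts we use.

- **(A1)** Follow-up ends at a time $\xi<\infty$, so that $A\le\xi$, and $P(X_T=\xi\mid Z)>0$ almost surely.
- **(A2)** $Z$ has bounded support.

The model is
$$P(T>t,D>d\mid Z)=\mathbb C\{S_T(t|Z),S_D(d|Z);\alpha\},\qquad S_j(t|Z)=\exp[-G_j\{R_j(t)e^{\beta_j^\top Z}\}],\tag{1}$$
for $j=D,T$. Here $\mathbb C$ is a copula, and $G_j$ is a known strictly increasing function with $G_j(0)=0$ and $G_j(\infty)=\infty$. The baseline $R_j$ is nondecreasing and right-continuous, with $R_j(0)=0$.

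Put $\gamma_D=\beta_D$, $\gamma_T=(\alpha,\beta_T)$, $\theta_j=(\gamma_j,R_j)$ and $\theta=(\theta_D,\theta_T)$. Thus our $\theta_T$ is the $\theta_1$ of ACZ. The true value is $\theta^0$, and the parameter space is
$$\Theta=\{\theta:\gamma_j\in\Gamma_j,\ R_j(\xi)\le\rho,\ j=D,T\},$$
where $\rho=\infty$ is allowed.

### 2.2 The two-stage estimation procedure

Write $y_j=(\gamma_j,r_j)$ with $r_j\ge0$, $y=(y_D,y_T)$, and $u_j=\exp\{-G_j(r_je^{\beta_j^\top Z})\}$. Define functions $m_D,m_T$ of $y$ and $O$ by
$$e^{m_D}=\Big(-\frac{\partial}{\partial r_D}\Big)^{\delta_D}u_D,\qquad e^{m_T}=\Big(-\frac{\partial}{\partial r_T}\Big)^{\delta_T}\Big(\frac{\partial}{\partial u_D}\Big)^{\delta_D}\mathbb C(u_T,u_D;\alpha).\tag{2}$$
Let $y_j(\theta_j)=(\gamma_j,R_j(X_j))$ and $y(\theta)=(y_D(\theta_D),y_T(\theta_T))$. These maps are linear in the parameter. We abbreviate $m_j\{y(\theta)\}$ to $m_j(\theta)$.

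Let $P_n$ denote the sample average and $P$ the expectation over $O$, with any other random argument held fixed. The criterion at stage $j$ is
$$\ell_{j,n}(\theta)=P_n\{\delta_j\log\Delta R_j(X_j)+m_j(\theta)\},\tag{3}$$
where $R_j$ is a step function with jumps $\Delta R_j$ at the observed events of type $j$. The first stage maximizes $\ell_{D,n}$, which involves only $\theta_D$. The second maximizes $\ell_{T,n}(\hat\theta_D,\theta_T)$ over $\theta_T$. These are the criteria of ACZ, except that terms free of $\theta_T$ have been dropped from the second. The *score equations* set the derivatives of $\ell_{j,n}$ in $\gamma_j$ and in the jumps of $R_j$ to zero, for both $j$.

### 2.3 Asymptotic properties of the two-stage PMLE

Let $\mathbb B_j$ be the space of pairs $v=(v_\gamma,v_R)$, where $v_\gamma$ has the dimension of $\gamma_j$ and $v_R$ is càdlàg on $[0,\xi]$ with $v_R(0)=0$. Give $\mathbb B=\mathbb B_D\times\mathbb B_T$ the supremum norm $\|\cdot\|$.

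Write $\dot m_j=\partial m_j/\partial y_j=(\dot m_{j,\gamma},\dot m_{j,r})$ and $\ddot m_j=\partial\dot m_j/\partial y^\top=(\ddot m_{jD},\ddot m_{jT})$. Derivatives shown without an argument are evaluated at $\theta^0$. Define
$$N_j(t)=P\{\delta_j1(X_j\le t)\},\qquad W_j(t)=-P\{\dot m_{j,r}1(X_j\ge t)\}.$$

A *direction* at stage $j$ is a pair $h=(a,b)$ of a vector and a bounded measurable function. Put
$$J_jh=\Big(a,\int_0^{\cdot}b\,dR_j^0\Big),\qquad \|h\|_j^2=|a|^2+\int b^2\,dN_j .$$
Moving $\theta_j^0$ to $\theta_j^0+J_jh$, with the other component fixed, gives the log-likelihood ratio
$$L_j(h)=\delta_j\log\{1+b(X_j)\}+m_j(\theta^0+J_jh)-m_j(\theta^0).\tag{4}$$
It is the ratio for $(X_D,\delta_D,Z)$ when $j=D$, and for $O$ when $j=T$. The score and the information are
$$\dot\ell_j[h]=\delta_jb(X_j)+\dot m_j^\top y_j(J_jh),\qquad \mathcal I_j[h,v]=\int bW_j\,dv_R-P\{y_j(J_jh)^\top\ddot m_{jj}\,y_j(v)\},\tag{5}$$
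for $v\in\mathbb B_j$ of bounded variation. Section S1 shows that $dN_j=W_j\,dR_j^0$, so $\mathcal I_j[h,J_jh]$ is minus the second derivative of $s\mapsto PL_j(sh)$ at zero.

Finally, let $\Upsilon_1=-\log\mathbb C$ and $\Upsilon_2=-\log(\partial\mathbb C/\partial u_T)$, regarded as functions of $(g_T,g_D)$ through $u_j=e^{-G_j(g_j)}$. Put $\eta_{1j}=\partial\Upsilon_1/\partial g_j$ and $\eta_2=\partial\Upsilon_2/\partial g_D$. The conditions are as follows.

- **(C1)** $R_j^0$ is strictly increasing and continuously differentiable, with $R_j^0(\xi)<\rho$. The set $\Gamma_j$ is compact and has $\gamma_j^0$ as an interior point.
- **(C2)** $\dot G_D(g)e^{-G_D(g)}\le\mu_0(1+g)^{-1-\nu_0}$ for some $\mu_0,\nu_0>0$.
- **(C3)** Uniformly in $\alpha$, the function $\eta_2$ is bounded on each strip $[0,\infty)\times[0,g]$, and for all $c_1,c_2>0$,
$$\lim_{g_T,g_D\to\infty}\frac{\sum_j\log\{g_j\sup_{s\le g_T,\,s'\le g_D}\eta_{1j}(s,s')\}}{\Upsilon_1(c_1g_T,c_2g_D)}=0.$$
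- **(C4)** For each value of $(\delta_T,\delta_D)$, the functions $m_j$, $\dot m_j$ and $\ddot m_j$ are finite and continuous in $(y,Z)$, over the range allowed by $\Theta$ and the support of $Z$.
- **(C5)** There is $c>0$ such that $\mathcal I_j[h,J_jh]\ge c\|h\|_j^2$ for all directions $h$ and $j=D,T$.

Condition (C2) is the one-factor case of the corresponding condition in ACZ. Their (C6), which makes the limit nondegenerate, is not needed. Three of their conditions require interpretation.

**Remark 1.** (i) ACZ's (C4) also asks that the log-likelihood be bounded on $\Theta$. This cannot include the terms $\log\Delta R_j$, so we impose smoothness on $m_j$. For $j=D$ this means that $\dot G_D>0$ and that $G_D$ has three continuous derivatives, the smoothness used in Zeng and Lin (2006). A subject with $X_T=\xi$ contributes $\log\mathbb C\le-\max_jG_j\{R_j(\xi)e^{\beta_j^\top Z}\}$, so boundedness, taken literally, forces $\rho<\infty$. In that case we use neither (C2) nor (C3). We cover $\rho=\infty$ as well.

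(ii) ACZ's (C3) contains a second limit, whose numerator is $\log(g_D\sup\eta_2)$. As printed, its denominator equals $-\infty$. That denominator does not involve $g_T$, so any finite version of it makes the limit imply our bound on $\eta_2$.

(iii) ACZ state (C5) as an eigenvalue bound for matrices whose dimension grows with the sample. Ours is its population form. The choice of norm is immaterial, because strict positivity alone implies it (Remark S1).

Call the model *identifiable* if no other $\theta\in\Theta$ gives $O$ the same law as $\theta^0$, the law of $(A,Z)$ being fixed.

**Theorem 1.** *Suppose that (A1), (A2), (C1), (C4) and (C5) hold.*

*(a) With probability one, the score equations have, for all large $n$, a solution $\hat\theta$ that is a local maximizer at each stage and satisfies $\|\hat\theta-\theta^0\|\to0$.*

*(b) Suppose also that the model is identifiable, and that either $\rho<\infty$ or (C2) and (C3) hold. With probability one, two-stage global maximizers exist for all large $n$, and every sequence of them has the properties in (a).*

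Let $\ddot\ell_{Tu}[h]=\partial\dot\ell_T[h]/\partial u_D$. Let $\dot U[v]$ be the derivative of $S_D(X_D|Z)$ at $\theta_D^0$ along $v\in\mathbb B_D$. A subscript $i$ refers to the $i$th subject.

**Theorem 2.** *Suppose that (A1), (A2), (C1), (C4) and (C5) hold, and let $\hat\theta$ be any consistent solution of the score equations, such as those in Theorem 1. Then*
$$\sqrt n(\hat\theta-\theta^0)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1)$$
*converges weakly in $\mathbb B$ to a zero-mean Gaussian process with the covariance of $\psi_i$. Here $\psi_i=(\psi_{D,i},\psi_{T,i})$ is the unique element of $\mathbb B$ of bounded variation such that, for all directions $h$,*
$$\mathcal I_D[h,\psi_{D,i}]=\dot\ell_{D,i}[h],\qquad \mathcal I_T[h,\psi_{T,i}]=\dot\ell_{T,i}[h]+P\big\{\ddot\ell_{Tu}[h]\,\dot U[\psi_{D,i}]\big\}.\tag{6}$$
*If $F$ is Hadamard differentiable at $\theta_T^0$ with derivative $\dot F$, then $\sqrt n\{F(\hat\theta_T)-F(\theta_T^0)\}$ has a zero-mean Gaussian limit. Its covariance is $\dot F^\top\Sigma\dot F$, the image of $\Sigma=\operatorname{Var}(\psi_{T,i})$ under $\dot F$.*

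The second equation in (6) is ACZ's formula for the influence function, multiplied through by the information. They write its last term as a sample average, of which ours is the limit.

**Remark 2.** ACZ do not list identifiability, but part (b) is false without it. In any model satisfying the conditions, write $\alpha=\alpha^0+\varepsilon(\vartheta^2-1)$, with $\varepsilon>0$ small, $\vartheta\in[-2,2]$ and true value $\vartheta=1$. The conditions still hold. The likelihood is even in $\vartheta$, so some sequence of global maximizers stays in $\vartheta\le0$. Part (a) and Theorem 2 need no such assumption.

## 3 Conclusions

The proof rests on two features of the likelihood. Apart from its jump term, each contribution depends on a baseline function through a single value, so a finite-dimensional Taylor expansion suffices. In addition, each censored contribution decreases in that value, which gives the Gronwall bound. Both features remain when the copula parameter is a smooth parametric function of the covariates. The first is lost with time-varying covariates.

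The Gumbel and Gaussian log-densities are unbounded near $(1,1)$, except at independence. These families violate (C4) in both ACZ's form and ours. The $n^{-1}$ shift that ACZ apply to the Gumbel copula does not give bounds uniform in $n$, and we make no claim about it. Consistency of their variance estimator is not part of the two theorems and is not treated here.

# Supplement

Sections S1–S3 take $\rho<\infty$. This loses nothing in Theorem 1(a) or Theorem 2, which are local, and Section S4 reduces Theorem 1(b) to the same case. By (C4), the functions $m_j,\dot m_j,\ddot m_j$ are then bounded and uniformly continuous.

The letters $c,K$ denote positive nonrandom constants that may change from line to line. Almost surely, events of the same type are untied and none occurs at $0$ or $\xi$. Outer probability is understood where needed.

## S1 Score equations

The criterion (3) is upper semicontinuous on a compact finite-dimensional set. A maximizer $\hat\theta_j$ therefore exists, and its jumps are positive. Let $N_{j,n}(t)=P_n\{\delta_j1(X_j\le t)\}$. Differentiating in the jumps gives
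$$dN_{j,n}=\hat w_j\,d\hat R_j,\qquad \hat w_j(t)=\lambda_j-P_n\{\dot m_{j,r}(\hat\theta)1(X_j\ge t)\}.\tag{S1}$$
Here $\lambda_j\ge0$ is the Lagrange multiplier for the constraint $R_j(\xi)\le\rho$, and it vanishes unless the constraint binds. If it binds, then $1\ge\int\hat w_j\,d\hat R_j\ge(\lambda_j-K)\rho$. Hence $\lambda_j$ is bounded. The score equations are (S1) with $\lambda_j=0$, together with $P_n\dot m_{j,\gamma}(\hat\theta)=0$.

Since $e^{L_j(h)}$ is a likelihood ratio, Jensen's inequality gives
$$PL_j(h)\le0,\quad\text{with equality only if }L_j(h)=0\text{ almost surely}.\tag{S2}$$
Thus $PL_j(sh)$ is maximal at $s=0$. By Fubini's theorem,
$$0=P\dot\ell_j[h]=a^\top P\dot m_{j,\gamma}+\int b\,(dN_j-W_j\,dR_j^0)$$
for every direction $h$. In particular,
$$dN_j=W_j\,dR_j^0.\tag{S3}$$

We use Gronwall's inequality in the following form (Ethier and Kurtz, 1986, Appendix, Theorem 5.1). If $f$ is bounded and measurable, $\mu$ is a finite measure, and $0\le f(t)\le k+\int_{[s,t)}f\,d\mu$ on $[s,\xi]$, then $f(t)\le ke^{\mu[s,t)}$ there.

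**Lemma S1.** *The function $W_j$ takes values in $[c,K]$ and has total variation at most $K$. With probability one, for all large $n$, the same holds for $\hat w_j$ at every solution of (S1) in $\Theta$.*

*Proof.* Only the lower bound needs an argument. When $\delta_j=0$, definition (2) gives
$$-\dot m_{j,r}(\theta)=\exp\{m_j(\theta)|_{\delta_j=1}-m_j(\theta)|_{\delta_j=0}\}\ge c.$$
So $\hat w_j(\xi)\ge cP_n(X_j=\xi)$, and only uncensored subjects can make $\hat w_j$ increase. For $s\le t$, (S1) therefore yields
$$\hat w_j(t)\le\hat w_j(s)+K\int_{[s,t)}dN_{j,n}=\hat w_j(s)+K\int_{[s,t)}\hat w_j\,d\hat R_j .$$
Gronwall's inequality, applied to the positive part, gives $\hat w_j(\xi)\le e^{K\rho}\hat w_j(s)^+$ for every $s$. By (A1), $P_n(X_j=\xi)$ has a positive limit, which proves the claim for $\hat w_j$. For $W_j$, use $P$ and (S3) in place of $P_n$ and (S1). ∎

## S2 Information operators

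Let $\mathbb H_j$ be the Hilbert space of pairs $(a,b)$ with $b\in L^2(N_j)$ and norm $\|\cdot\|_j$, and let $\mathbb H=\mathbb H_D\times\mathbb H_T$. By (S3) and Lemma S1, $J=(J_D,J_T)$ is a bounded operator from $\mathbb H$ to $\mathbb B$.

For $v\in\mathbb B$, split the vector $\ddot m_j\,y(v)$ as $(q_{j,\gamma},q_{j,r})$. Define a bounded operator $M:\mathbb B\to\mathbb H$ by
$$(Mv)_j=\Big(v_{j,\gamma}+Pq_{j,\gamma},\ \ t\mapsto\frac{P\{q_{j,r}1(X_j\ge t)\}}{W_j(t)}\Big).$$
For $h=(a,b)\in\mathbb H_j$, Fubini's theorem and (S3) give
$$\langle(Mv)_j,h\rangle_j=a^\top v_{j,\gamma}+P\{y_j(J_jh)^\top\ddot m_j\,y(v)\}.\tag{S4}$$

**Lemma S2.** *The operator $I-JM$ has a bounded inverse on $\mathbb B$.*

*Proof.* The operator $I-MJ$ on $\mathbb H$ is block triangular, because $m_D$ does not involve $y_T$. By (S3) and (S4), its $j$th diagonal block is self-adjoint with quadratic form $\mathcal I_j[h,J_jh]$. Directions are dense in $\mathbb H_j$, so (C5) makes both blocks, and hence $I-MJ$, boundedly invertible. Multiplying out on either side shows that $I+J(I-MJ)^{-1}M$ is the inverse of $I-JM$. ∎

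**Remark S1.** Condition (C5) follows from $\mathcal I_j[h,J_jh]>0$ for all directions with $\|h\|_j>0$. Indeed, the $j$th block is then nonnegative. It is injective, because a null vector is a component of some $Mv$ and is therefore bounded. It is also the identity minus a compact operator, since $J$ is compact by the Arzelà–Ascoli theorem. Its spectrum is thus bounded away from zero. This remark is not used below.

## S3 Proof of Theorems 1 and 2

We need one fact about empirical processes (van der Vaart, 1998, Chapter 19, especially Examples 19.11 and 19.20).

**(E)** Let $f$ be a fixed bounded measurable function of $O$, and let $b_1,b_2$ range over functions whose supremum norm and total variation are at most $K$. The class of products $f\,b_1(X_D)b_2(X_T)$ is Glivenko–Cantelli and Donsker. In particular, by asymptotic equicontinuity, $(P_n-P)g_n=o_p(n^{-1/2})$ for random members $g_n$ with $\sup|g_n|=o_p(1)$.

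### S3.1 Proof of Theorem 1

The parameters with continuous baselines form a separable set, and $m_j$ is uniformly continuous. Apply the strong law on a countable dense subset. It follows that, on one event of probability one,
$$P_nm_j(\theta_n)\to Pm_j(\theta)\quad\text{whenever }\|\theta_n-\theta\|\to0\text{ in }\Theta\text{ and }\theta\text{ has continuous baselines},\tag{S5}$$
also along subsequences. Fix a sample point at which (S5) and Lemma S1 hold, together with the Glivenko–Cantelli part of (E) for $f=\delta_j$.

We argue first for $j=D$ and then for $j=T$, so that in the second case $\hat\theta_D\to\theta_D^0$ is already known. At stage $T$ the argument $\hat\theta_D$ is suppressed.

By Lemma S1 and Helly's selection theorem, every subsequence has a further subsequence along which $\hat\gamma_j\to\gamma^*$ and $\hat w_j\to w^*$ pointwise, with $c\le w^*\le K$. Put $h=(a,b)=(\gamma^*-\gamma_j^0,\ W_j/w^*-1)$. By (E), bounded convergence and (S3),
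$$\hat\theta_j=\Big(\hat\gamma_j,\int_0^\cdot\frac{dN_{j,n}}{\hat w_j}\Big)\to\theta_j^0+J_jh,\qquad \tilde\theta_j:=\Big(\gamma_j^0,\int_0^\cdot\frac{dN_{j,n}}{W_j}\Big)\to\theta_j^0$$
uniformly. For large $n$, $\tilde\theta_j$ is an admissible competitor. The same facts and (S5) then give
$$0\le\ell_{j,n}(\hat\theta_j)-\ell_{j,n}(\tilde\theta_j)=\int\log\frac{W_j}{\hat w_j}\,dN_{j,n}+P_n\{m_j(\hat\theta_j)-m_j(\tilde\theta_j)\}\to PL_j(h).$$
By (S2), $L_j(h)=0$ almost surely.

It remains to show that $J_jh=0$. The whole sequence then converges to $\theta_j^0$. By (C1) the constraints are eventually inactive, so the score equations hold.

*Part (b).* For $j=T$, the identity $L_T(h)=0$ says that the law of $O$ is unchanged. For $j=D$, it says that the law of $(X_D,\delta_D,Z)$ is unchanged. Now $P(X_D\ge t|Z)=S_D(t|Z)P(A\ge t|Z)$, and the last factor is positive on $[0,\xi]$ by (A1). So $S_D$ is unchanged on $[0,\xi]$, and again so is the law of $O$. In both cases identifiability gives $J_jh=0$.

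*Part (a).* Apply the argument above with each $\Gamma_j$ replaced by a closed ball of radius $\varepsilon$ about $\gamma_j^0$. The constants can be chosen independently of small $\varepsilon$. On $\{\delta_j=1\}$, the identity $L_j(h)=0$ reads
$$b(X_j)=\exp\{m_j(\theta^0)-m_j(\theta^0+J_jh)\}-1.$$
Therefore
$$|b(t)|\le K\Big(|a|+\int_0^t|b|\,dR_j^0\Big)$$
outside a set that is $N_j$-null, and hence $R_j^0$-null. Set $b=0$ on that set. Gronwall's inequality gives $\sup|b|\le K|a|\le K\varepsilon$.

Since $|y_j(J_jh)|\le K\|h\|_j$ and $P\dot\ell_j[h]=0$, a Taylor expansion of (4) now gives
$$0=PL_j(h)\le-\tfrac12\mathcal I_j[h,J_jh]+\omega(\varepsilon)\|h\|_j^2,$$
where $\omega$ is nonrandom and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. For a sufficiently small fixed $\varepsilon$, (C5) forces $\|h\|_j=0$. ∎

### S3.2 Proof of Theorem 2

Put $\hat v=\hat\theta-\theta^0$ and $e_n=n^{-1/2}+\|\hat v\|$, so that $e_n=o_p(1)$. All remainders below are uniform in $t$.

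*Linearization.* By (C4), $\dot m_j(\hat\theta)=\dot m_j+\ddot m_j\,y(\hat v)+o_p(e_n)$ uniformly in $O$. The baseline components of $\hat v$ have variation at most $2\rho$ and tend to zero uniformly. So (E) gives
$$P_n\{\dot m_j(\hat\theta)1(X_j\ge t)\}=P_n\{\dot m_j1(X_j\ge t)\}+P\{\ddot m_j\,y(\hat v)1(X_j\ge t)\}+o_p(e_n).\tag{S6}$$
The $\gamma$-rows of the left side vanish at $t=0$. Its $r$-row equals $-\hat w_j(t)$, so $\sup|\hat w_j-W_j|=O_p(e_n)$. By (S1),
$$\hat R_j(t)-R_j^0(t)=\int_0^t\frac{dN_{j,n}-\hat w_j\,dR_j^0}{\hat w_j}=\int_0^t\frac{dN_{j,n}-\hat w_j\,dR_j^0}{W_j}+o_p(e_n).\tag{S7}$$
Indeed, by (S3), Lemma S1 and (E), the difference between the two integrals is
$$\int_0^t\Big(\frac1{\hat w_j}-\frac1{W_j}\Big)\big\{d(N_{j,n}-N_j)-(\hat w_j-W_j)\,dR_j^0\big\}=o_p(n^{-1/2})+O_p(e_n^2).$$

Add $\hat v_{j,\gamma}$ to both sides of the $\gamma$-rows of (S6) at $t=0$, and substitute the $r$-row of (S6) into (S7). By the definition of $M$, the resulting equations for both stages are
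$$\hat v=P_n\phi+JM\hat v+o_p(e_n),\tag{S8}$$
where $\phi=(\phi_D,\phi_T)$ and
$$\phi_j=\Big(\dot m_{j,\gamma},\ \ t\mapsto\frac{\delta_j1(X_j\le t)}{W_j(X_j)}+\dot m_{j,r}\int_0^{t\wedge X_j}\frac{dR_j^0}{W_j}\Big).$$

*The limit.* The coordinates of $\phi_j$ are the scores $\dot\ell_j[h]$ for $h=(a,0)$ with $a$ a coordinate vector, and for $h=(0,1_{[0,t]}/W_j)$. They therefore have mean zero. They are also sums of functions covered by (E), so $\sqrt nP_n\phi$ converges weakly to a tight zero-mean Gaussian element of $\mathbb B$.

Put $\psi=(I-JM)^{-1}\phi$. By Lemma S2, (S8) becomes
$$\hat v=P_n\psi+o_p(n^{-1/2}+\|\hat v\|).$$
Taking norms gives $\|\hat v\|=O_p(n^{-1/2})$, and hence $\sqrt n\,\hat v=\sqrt nP_n\psi+o_p(1)$. The Gaussian limit follows by the continuous mapping theorem. Its covariance is that of $\psi$, by the central limit theorem for the bounded coordinates of $\psi$. The functional delta method (van der Vaart, 1998, Theorem 20.8) shows that the limit for $F$ is the image under $\dot F$ of the limit for $\hat\theta_T$.

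*The influence function.* We have $\psi_i=\phi_i+JM\psi_i$, so the variation of $\psi_i$ is bounded by a constant. Fix a direction $h=(a,b)$, and consider the functional
$$v\mapsto a^\top v_\gamma+\int bW_j\,dv_R .$$
It sends $\phi_{j,i}$ to $\dot\ell_{j,i}[h]$, and it sends $J_jg$ to $\langle g,h\rangle_j$ for $g\in\mathbb H_j$. Applying it to the $j$th component of $\psi_i=\phi_i+JM\psi_i$ and using (S4), we obtain
$$\mathcal I_j[h,\psi_{j,i}]=\dot\ell_{j,i}[h]+1(j=T)\,P\{y_T(J_Th)^\top\ddot m_{TD}\,y_D(\psi_{D,i})\}.$$
Since $m_T$ depends on $y_D$ only through $u_D$, the chain rule turns the last integrand into $\ddot\ell_{Tu}[h]\,\dot U[\psi_{D,i}]$. This is (6).

These functionals separate points, so any solution of (6) of bounded variation satisfies $(I-JM)\psi_i=\phi_i$. It is therefore unique by Lemma S2. Finally, by (E), replacing $P$ by $P_n$ in the last term of (6), as ACZ do, changes that term by $o(1)$ almost surely, uniformly in $i$. ∎

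## S4 Unrestricted baseline functions

The next lemma completes Theorem 1(b). It shows that the maximizers for $\rho=\infty$ are eventually maximizers for a fixed finite $\rho$.

**Lemma S3.** *Let $\rho=\infty$, and suppose that (A1), (A2) and (C1)–(C4) hold. With probability one, for all large $n$, maximizers exist at both stages and all of them satisfy $\hat R_j(\xi)\le K$.*

*Proof.* Choose $k\ge1$ such that $1/k\le e^{\beta_j^\top Z}\le k$ throughout. We treat $j=D$ first, so that $\hat R_D(\xi)$ is already bounded when $j=T$. For a candidate $\theta_j$, let $r=R_j(\xi)$, let $\kappa$ be the number of events of type $j$, and put
$$\sigma=\sum_i\delta_{j,i}\,\Delta R_j(X_{j,i})\,e^{m_{j,i}(\theta)}.$$

If $\delta_j=0$, then $e^{m_j}$ is a conditional probability, so $m_j\le0$. If $X_T=\xi$, then $m_j\le\log u_j\le-G_j(r/k)$. Applying the arithmetic–geometric mean inequality to the $\kappa$ events gives, for large $n$,
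$$\ell_{j,n}(\theta)+\frac\kappa n\log n\le\frac\kappa n\log\frac{n\sigma}\kappa-P_n(X_T=\xi)\,G_j(r/k)\le1+\log^+\sigma-c\,G_j(r/k).$$
At the competitor $\tilde\theta_j$ of Section S3.1, the left side equals
$$-\int\log W_j\,dN_{j,n}+P_nm_j(\tilde\theta_j)\ge-K.$$
It therefore suffices to show that $\log^+\sigma=o\{G_j(r/k)\}$ as $r\to\infty$, uniformly over samples and candidates. The maximization is then confined to the compact set where $r\le K$.

For $j=D$, (C2) gives
$$\sigma\le K\sum_t\frac{\Delta R_D(t)}{\{1+R_D(t)\}^{1+\nu_0}}\le K\int_0^\infty\frac{ds}{(1+s)^{1+\nu_0}}<\infty.$$

For $j=T$, the bound on $\eta_2$ has two consequences on any strip where $g_D$ is bounded. First, since $\partial\mathbb C/\partial u_T\le1$,
$$\frac{\partial^2\mathbb C}{\partial u_T\,\partial u_D}=\frac{\eta_2}{u_D\,\dot G_D(g_D)}\,\frac{\partial\mathbb C}{\partial u_T}\le K.$$
Hence $\sigma\le Kr\sup_{s\le kr}\dot G_T(s)$. Second, $\Upsilon_2(g_T,0)=0$, so $\Upsilon_2\le K$ on the strip. Integrating $\partial\mathbb C/\partial u_T\ge e^{-K}$ in $u_T$ gives $\Upsilon_1(g_T,g_D)\le G_T(g_T)+K$.

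Now use the limit in (C3) with $c_1=k^{-2}$, $c_2=1$ and $g_T=kr$. Given $\varepsilon>0$, fix $g_D$ so large that the ratio is at most $\varepsilon$ for all large $r$, and that $g_D\dot G_D(0)\ge1$. The $D$-term of the numerator is then nonnegative, because $\eta_{1D}(0,0)=\dot G_D(0)$. Since $\eta_{1T}(s,0)=\dot G_T(s)$, we obtain, for large $r$,
$$\log\Big\{kr\sup_{s\le kr}\dot G_T(s)\Big\}\le\varepsilon\,\Upsilon_1(r/k,g_D)\le\varepsilon\{G_T(r/k)+K_\varepsilon\}.$$
As $\varepsilon$ is arbitrary and $G_T(\infty)=\infty$, this gives $\log^+\sigma=o\{G_T(r/k)\}$. ∎
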